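\documentclass[a4paper, 11pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{times}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\ve{\varepsilon}
\def\ef{\mathcal{F}}
\def\te{\mathcal{T}}
\def\ee{\mathbb{E}}
\def\er{\mathbb{R}}
\def\prob{\mathbb{P}}
\newcommand\ind[1]{1_{#1}}

\begin{document}
\title{The exact threshold in undiscounted optimal stopping\\ with unbounded rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when an undiscounted stopping problem for a recurrent Hunt process has a finite value. The invariant measure $\mu$ is ergodic and may be infinite. The running reward $f$ is $\mu$-integrable. The terminal reward $g$ is continuous, with an integrability condition on its negative part only. For $\mu$-almost every starting point, the value is finite if $\mu(f)+\Lambda(g)<0$ and infinite if $\mu(f)+\Lambda(g)>0$. The constant $\Lambda(g)$ is read off from a discounted problem, and it is non-zero for some rewards of an Ornstein-Uhlenbeck process. When the value is finite, the compensator of the Snell envelope has mean rate exactly $-\mu(f)-\Lambda(g)$, which settles the critical case. For $g$ bounded from below with $\Lambda(g)<\infty$, all subcritical problems have a finite optimal stopping time if and only if $\Lambda(g)=0$. For a class of multidimensional diffusions and rewards, we compute $\Lambda(g)$ as a flux at infinity.
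\end{abstract}

\section{Introduction}\label{sec:intro}
Let $(X_t)$ be a recurrent Markov process on a Polish space $E$ with an invariant measure $\mu$. We write $\prob^x$ and $\ee^x$ for its law and expectation when it starts from $x$. We ask for which rewards $f$ and $g$ the value
\begin{equation}\label{eqn:main}
w(x) = \sup_\tau \liminf_{T \to \infty} \ee^x \Big\{ \int_0^{\tau \wedge T} f(X_s) ds + g(X_{\tau \wedge T}) \Big\}
\end{equation}
is finite, and when it is attained.

Palczewski and Stettner \cite{PS2014, PS2016} showed that the condition $\mu(f)<0$ can take the place of discounting, and applied this to impulse control in \cite{PS2017}. In \cite{PS2016} the process is Feller and converges to $\mu$ in total variation at an integrable rate. The reward $g$ is unbounded, but $\sup_{t\ge0} g^+(X_t)$ is assumed integrable. A recurrent process visits every set of positive measure, so this assumption makes $g$ bounded from above on the support of $\mu$. Rewards that grow there are therefore not covered.

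We show that for such rewards the sign of $\mu(f)$ is in general the wrong criterion, and we find the right one. We use neither a rate of convergence nor the Feller property, and we allow null recurrence. The function $f$ is $\mu$-integrable, $g$ is continuous, and $g^-(X_t)$ has an integrable supremum on bounded time intervals. In this generality the statements concern $\mu$-almost every $x$; Proposition \ref{prop:cont} gives conditions under which the main conclusions hold for every $x$ and $w$ is continuous.

Our main result, Theorem \ref{thm:threshold}, says that $w$ is finite when
\begin{equation}\label{eqn:sub}
\mu(f)+\Lambda(g)<0
\end{equation}
and infinite when the opposite strict inequality holds, where
\[
\Lambda(g)=\lim_{n\to\infty}\int_E \sup_{\tau \text{ bounded}} \ee^x\Big\{e^{-\int_0^\tau r(X_s)ds}\big(g(X_\tau)-n\big)\Big\}\, r(x)\,\mu(dx).
\]
Here $r>0$ is any bounded discount rate with $\mu(r(1+|g|))<\infty$ for which the integrals are finite. The limit is the same for all such rates, and $\Lambda(g)=\infty$ if there is none. Theorem \ref{thm:conservation} adds a conservation law: whenever $w$ is finite, the compensator of the Snell envelope grows at the mean rate $-\mu(f)-\Lambda(g)$. This decides the case of equality in \eqref{eqn:sub}. It also gives an exact condition for attainment. If $g$ is bounded from below and $\Lambda(g)<\infty$, then finite optimal stopping times exist for all $f$ satisfying \eqref{eqn:sub} precisely when $\Lambda(g)=0$ (Theorems \ref{thm:optimal} and \ref{thm:no_optimal}).

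We evaluate $\Lambda(g)$ in two situations. Suppose that $\mu$ is a probability measure which integrates $g^-$ and the value of stopping $g^+(X_t)$ on $[0,1]$. Then $\Lambda(g)$ is the defect of uniform integrability of the reward on $[0,1]$, and the finite horizon values grow at the rate $(\mu(f)+\Lambda(g))^+$ (Theorem \ref{thm:growth}). For a class of diffusions, $\Lambda(g)$ is an explicit boundary integral (Theorem \ref{thm:diffusion}). For example, let $dX_t=-X_t\,dt+\sqrt2\,dB_t$ in $\er^d$ and $g \ge 0$. Then
\begin{equation}\label{eqn:OU}
\Lambda(g)=(2\pi)^{-d/2}\int_{S^{d-1}}\limsup_{s\to\infty}\ s^d e^{-s^2/2}g(s\xi)\,d\xi,
\end{equation}
provided that the functions under the upper limit are equicontinuous in $\xi$.

For $g=0$ the threshold is a form of Hopf's maximal ergodic lemma \cite{Hopf} and of the filling scheme of Chacon and Ornstein \cite{CO}, and we follow Garsia's proof \cite{Garsia}. The same case, with conservation of mass, appears for divisible sandpiles \cite{LMPU}, which were studied through optimal stopping in \cite{BPS}. State-dependent discounting is a classical tool of recurrent potential theory \cite{Neveu}. Our contribution is the correction $\Lambda(g)$ caused by the terminal reward, and its consequences.

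Growing rewards with a cost of observation have been treated for special processes. Independent observations are covered in \cite{CRS}. For one-dimensional diffusions the answer can be obtained from concave majorants \cite{DK}; see also \cite{IP}, and \cite{CS} for other real-valued processes. The loss of optimal stopping times caused by a failure of uniform integrability is known from American options in models with bubbles \cite{CH, BKX}. We do not know of an earlier determination of the threshold for general recurrent processes.

Section \ref{sec:prem} lists the assumptions and the tools from ergodic theory. Section \ref{sec:threshold} contains the threshold and the conservation law, and Section \ref{sec:optimal} deals with optimal stopping times and continuity. The two evaluations of $\Lambda(g)$ occupy Sections \ref{sec:finite} and \ref{sec:diffusion}.

\section{Preliminaries}\label{sec:prem}
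Denote by $P_t$ the semigroup of $(X_t)$, by $(\ef_t)$ its augmented natural filtration and by $\theta_t$ the shifts. The following assumptions are in force throughout.
\begin{description}
\item[(A1)] $(X_t)$ is a Hunt process with infinite lifetime. That is, it is strong Markov, has a Borel transition function, and its paths are right-continuous with left limits and quasi left-continuous.
\item[(A2)] $\mu$ is a non-zero $\sigma$-finite invariant measure. For every Borel set $D$ with $\mu(D)>0$,
\[
\prob^x\Big\{\int_0^\infty \ind{D}(X_t)dt=\infty\Big\}=1\qquad\text{for $\mu$-almost every $x$.}
\]
\item[(A3)] The terminal reward $g$ is continuous, and $\ee^x\{\sup_{t\le T}g^-(X_t)\}<\infty$ for all $T$ and $\mu$-almost every $x$. Running rewards are Borel functions in $L^1(\mu)$.
\end{description}
Conservative Feller processes satisfy (A1). For an invariant probability measure, (A2) is equivalent to ergodicity, by Birkhoff's theorem. It also holds for every Harris recurrent process. Below, ``a.e.'' refers to $\mu$, and $\ee^\mu=\int \ee^x\mu(dx)$. We call a set \emph{full} if its complement is $\mu$-null and the process started in it never leaves it. A countable intersection of full sets is full.

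Let $\te$ be the set of bounded stopping times. Each $\tau\wedge T$ belongs to $\te$, so \eqref{eqn:main} can be written as
\[
w(x)=W[f,g](x):=\sup_{\tau\in\te}\ee^x\{Y_\tau\},\qquad Y_t=\int_0^tf(X_s)ds+g(X_t).
\]
We consider $w$ on the full set where $\ee^x\{\int_0^T|f(X_s)|ds+\sup_{t\le T}g^-(X_t)\}<\infty$ for all $T$. The supremum over $\tau\le T$ is denoted by $w_T$.

We use the following standard facts. The function $w$ is Borel, and
\[
Z_t=\int_0^tf(X_s)ds+w(X_t)
\]
satisfies $\ee^x\{Z_t\}\le w(x)$. If $w(x)<\infty$, then $Z$ is the Snell envelope of $Y$ under $\prob^x$, i.e., the smallest right-continuous supermartingale dominating $Y$. The same holds for discounted problems. For a finite horizon and $g$ bounded from above, see \cite{EK, ELM}. The general case follows by a monotone limit, because an increasing limit of right-continuous supermartingales is right-continuous \cite[Chapter VI, T16]{Meyer}.

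\begin{lemma}\label{lem:01}
Either $w<\infty$ a.e.\ or $w=\infty$ a.e.
\end{lemma}
\begin{proof}
Let $\mu\{w=\infty\}>0$. By (A2), for a.e.\ $x$ there is $t$ with $\prob^x\{w(X_t)=\infty\}>0$. Since $Z_t^-$ is integrable, $w(x)\ge\ee^x\{Z_t\}=\infty$.
\end{proof}

Additive functionals will be non-decreasing, right-continuous and defined on a full set. The \emph{mean rate} of such a functional $H$ is $m(H)=\ee^\mu\{H_1\}$. By invariance, $\ee^\mu\{H_t\}=t\,m(H)$. A \emph{discount rate} is a bounded Borel function $r>0$ with $\mu(r)<\infty$. We put
\[
R_t=\int_0^tr(X_s)ds,\qquad U\phi(x)=\ee^x\Big\{\int_0^\infty e^{-R_t}\phi(X_t)dt\Big\}.
\]
By (A2), $R_\infty=\infty$ holds $\prob^x$-a.s.\ for a.e.\ $x$.

\begin{lemma}\label{lem:hopf}
Let $H$ and $J$ be additive functionals with $m(H)<\infty$ and $\ee^x\{J_t\}<\infty$ for all $t$ and a.e.\ $x$. Then
\[
z(x)=\sup_{\tau\in\te}\ee^x\{H_\tau-J_\tau\}
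\]
is finite a.e.\ if $m(H)<m(J)\le\infty$, and infinite a.e.\ if $m(H)>m(J)$.
\end{lemma}
\begin{proof}
Let $z_T$ be the supremum over $\tau\le T$. It increases with $T$, and it is integrable because $0\le z_T(x)\le \ee^x\{H_T\}$. Distinguishing $\tau\le1$ from $\tau>1$ and using the Markov property, we get
\begin{align*}
z_{T+1}(x)&\le\ee^x\big\{\max\big(H_1,\ H_1-J_1+z_T(X_1)\big)\big\}\\
&=\ee^x\big\{H_1+z_T(X_1)-J_1\wedge z_T(X_1)\big\}.
\end{align*}
Integration with respect to $\mu$ gives $\ee^\mu\{J_1\wedge z_T(X_1)\}\le m(H)$. If $z=\infty$ a.e., then $m(J)\le m(H)$ by monotone convergence. The argument of Lemma \ref{lem:01} applies to $z$, so the first assertion follows.

If $m(H)>m(J)$, take a discount rate with $m(J)+\mu(r)<m(H)$. By the first assertion, $\ee^x\{J_t+R_t-H_t\}$ is bounded from above in $t$ for a.e.\ $x$. Hence $\ee^x\{H_t-J_t\}\to\infty$.
\end{proof}

\begin{lemma}\label{lem:U}
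For every discount rate $r$ and $\phi\in L^1(\mu)$ we have $\mu(r\,U\phi)=\mu(\phi)$.
\end{lemma}
\begin{proof}
The measure $D\mapsto\ee^\mu\{e^{-R_t}\ind{D}(X_t)\}$ has a density $q_t\le1$ with respect to $\mu$. Multiply the identity $1-e^{-R_t}=\int_0^tr(X_s)e^{-(R_t-R_s)}ds$ by $\phi(X_t)$ and use stationarity:
\[
\mu(\phi)-\mu(q_t\phi)=\ee^\mu\Big\{r(X_0)\int_0^te^{-R_s}\phi(X_s)ds\Big\}.
\]
For $\phi=r$ the right-hand side tends to $\mu(r)$. Thus $q_t\to0$ in $L^1(r\mu)$. By dominated convergence, $\mu(q_t\phi)\to0$ for every integrable $\phi$.
\end{proof}

\section{Finiteness of the value on infinite interval}\label{sec:threshold}
Call a discount rate \emph{admissible} if $\mu(r|g|)<\infty$. Such rates exist because $\mu$ is $\sigma$-finite. For an admissible $r$ define
\[
V_n(x)=\sup_{\tau\in\te}\ee^x\big\{e^{-R_\tau}\big(g(X_\tau)-n\big)\big\},\qquad \Lambda_r(g)=\lim_{n\to\infty}\mu(rV_n).
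\]
The functions $V_n$ decrease in $n$, and $V_n\ge V_0-n\ge g-n$. So the limit exists in $[-\infty,\infty]$, and $\Lambda_r(g)<\infty$ exactly when all the functions $rV_n$ are integrable. A large $n$ makes early stopping expensive, so $\Lambda_r(g)$ measures the discounted reward that can be collected at late times. Put
\[
\Lambda(g)=\inf\{\Lambda_r(g):\ r\text{ admissible}\}.
\]

\begin{theorem}\label{thm:threshold}
Assume (A1)-(A3). For every admissible $r$, either $\Lambda_r(g)=\infty$ or $\Lambda_r(g)=\Lambda(g)$. For every $f\in L^1(\mu)$,
\begin{align*}
\mu(f)+\Lambda(g)<0\quad&\Longrightarrow\quad w<\infty\ \text{ a.e.},\\
\mu(f)+\Lambda(g)>0\quad&\Longrightarrow\quad w=\infty\ \text{ a.e.}
\end{align*}
\end{theorem}

We first compare the discounted and undiscounted problems in both directions.

\begin{lemma}\label{lem:compare}
Let $r$ be admissible.
\begin{enumerate}
\item[(i)] If $\Lambda_r(g)<\infty$, then for a.e.\ $x$ and all $\tau\in\te$
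\begin{equation}\label{eqn:V_super}
\ee^x\{V_n(X_\tau)\}\le V_n(x)+\ee^x\Big\{\int_0^\tau (rV_n)(X_s)ds\Big\}.
\end{equation}
\item[(ii)] If $w<\infty$ a.e., then
\begin{equation}\label{eqn:V_bound}
V_n\le w-U\big((f+rw)\wedge nr\big)\qquad\text{a.e.}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
By Fatou's lemma, a local supermartingale with an integrable lower bound on every bounded interval is a supermartingale. We use this twice.

(i) The process $N_t=e^{-R_t}V_n(X_t)$ is a right-continuous supermartingale. Integration by parts gives
\[
V_n(X_t)-\int_0^t(rV_n)(X_s)ds=V_n(x)+\int_0^te^{R_s}dN_s .
\]
The left-hand side has the required lower bound for a.e.\ $x$, since $V_n\ge g-n$ and $rV_n\in L^1(\mu)$. Optional sampling gives \eqref{eqn:V_super}.

(ii) In the same way,
\[
e^{-R_t}w(X_t)+\int_0^te^{-R_s}(f+rw)(X_s)ds=w(x)+\int_0^te^{-R_s}dZ_s
\]
is a supermartingale. We have $g\le w$ and $e^{-R_\tau}=\int_\tau^\infty e^{-R_s}r(X_s)ds$. Hence, for $\tau\in\te$,
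\[
\ee^x\big\{e^{-R_\tau}(g(X_\tau)-n)\big\}\le w(x)-\ee^x\Big\{\int_0^\tau e^{-R_s}(f+rw)(X_s)ds+\int_\tau^\infty e^{-R_s}nr(X_s)ds\Big\}.
\]
Replace $f+rw$ and $nr$ by their minimum. This minimum is in $L^1(\mu)$, because $f+rw\ge f+rg$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
\emph{Step 1. If $\mu(f)+\Lambda_r(g)<0$, then $w<\infty$ a.e.} Choose $n$ with $\mu(f+rV_n)<0$. From $g\le n+V_n$ and \eqref{eqn:V_super} we obtain
\[
w\le n+V_n+W[f+rV_n,0].
\]
The last term is finite a.e.\ by Lemma \ref{lem:hopf}.

\emph{Step 2. If $\Lambda_r(g)<\infty$ and $w<\infty$ a.e., then $\mu(f)+\Lambda_r(g)\le0$.} We may assume $\Lambda_r(g)>-\infty$. Then $h=\lim_nV_n$ belongs to $L^1(r\mu)$ and $\mu(rh)=\Lambda_r(g)$. Put $K\phi=U(r\phi)$. This operator is positive, satisfies $K1=1$ a.e., and preserves the finite measure $r\mu$ by Lemma \ref{lem:U}. Letting $n\to\infty$ in \eqref{eqn:V_bound} gives
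\[
h+Uf\le w-Kw\qquad\text{a.e.}
\]
The function $w$ need not be in $L^1(r\mu)$, but $w\wedge j$ is. On $\{w\le j\}$ we have $w\wedge j-K(w\wedge j)\ge w-Kw$, and on $\{w>j\}$ the same difference is non-negative. Its integral with respect to $r\mu$ is zero. Therefore
\[
\mu\big(r(h+Uf)\ind{w\le j}\big)\le0 .
\]
By Lemma \ref{lem:U}, the left-hand side tends to $\Lambda_r(g)+\mu(f)$ as $j\to\infty$.

\emph{Step 3. If $w<\infty$ a.e.\ for some $f$, then $\Lambda_r(g)<\infty$ for some admissible $r$.} Choose an admissible $r$ with $\mu(r|w|)<\infty$. Then \eqref{eqn:V_bound} and Lemma \ref{lem:U} give $\mu(rV_0)\le\mu(rw)+\mu((f+rw)^-)<\infty$.

By Steps 1 and 2, every $\Lambda_r(g)$ other than $+\infty$ equals
\begin{equation}\label{eqn:char}
-\sup\big\{\mu(f):\ W[f,g]<\infty\ \text{a.e.}\big\}.
\end{equation}
This number does not depend on $r$, and both implications follow with the help of Lemma \ref{lem:01}. If $\Lambda_r(g)=\infty$ for all admissible $r$, then $w=\infty$ a.e.\ for every $f$, by Step 3 and Lemma \ref{lem:01}.
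\end{proof}

\begin{remark}\label{rem:properties}
By \eqref{eqn:char} and Lemma \ref{lem:hopf}, $\Lambda$ is monotone, vanishes on bounded rewards and is not affected by bounded perturbations. It can be negative. Let $X$ be a standard Brownian motion on $\er$ and $\mu$ the Lebesgue measure. Take a smooth $u$ with $u(x)=|x|$ for $|x|\ge1$, so that $\mu(u'')=2$. It\^o's formula gives $W[f,\kappa u]=\kappa u+W[f+\kappa u''/2,0]$. Hence $\Lambda(\kappa|x|)=\kappa$ for every real $\kappa$. In particular, the value can be finite although $\mu(f)>0$.
\end{remark}

For the rest of this section let $w<\infty$ a.e. The set $\{w<\infty\}$ is then full. On it we have the Doob-Meyer decomposition
\[
Z_t=w(x)+M_t-A_t,
\]
where $M$ is a local martingale and $A$ is predictable and non-decreasing. Since $Z-Z_0$ is additive, $A$ can be chosen as an additive functional which does not depend on $x$ \cite[Theorem 3.18]{CJPS}. From $M\ge Y-w(x)$ we see that $M$ is a supermartingale and that $\ee^x\{A_t\}\le w(x)-\ee^x\{Y_t\}<\infty$.

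\begin{theorem}\label{thm:conservation}
Assume (A1)-(A3) and $w<\infty$ a.e. Then $A$ is continuous, increases only when $w(X_t)=g(X_t)$, and
\begin{equation}\label{eqn:conservation}
\ee^\mu\{A_1\}=-\mu(f)-\Lambda(g).
\end{equation}
\end{theorem}

We need two lemmas. The first one is classical for uniformly integrable rewards, but here $M$ may be a strict local martingale. Define
\[
\tau_\ve=\inf\{t\ge0:\ w(X_t)\le g(X_t)+\ve\},\qquad \tau^*=\inf\{t\ge0:\ w(X_t)=g(X_t)\}.
\]

\begin{lemma}\label{lem:flat}
If $w(x)<\infty$, then $\prob^x$-a.s.\ the process $A$ is continuous and $\int_0^\infty\ind{Z_t>Y_t}\,dA_t=0$. In particular, $A_{\tau^*}=0$.
\end{lemma}
\begin{proof}
Let $C_t=\ve\wedge A_{t\wedge\tau_\ve}$. Since $A-C$ is non-decreasing, $Z_t-\ee^x\{C_\infty-C_t\,|\,\ef_t\}$ is a supermartingale. It dominates $Y$, because the subtracted term is at most $\ve\ind{t<\tau_\ve}$. Minimality of $Z$ gives $\ee^x\{C_\infty\}=0$, so $A_{\tau_\ve}=0$. By the Markov property, $A$ is a.s.\ constant on $[s,s+\tau_\ve\circ\theta_s]$ for all rational $s \ge 0$ and $\ve>0$.

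Suppose that $A$ has a jump. Then there is a predictable time $\sigma$, finite with positive probability, with $\Delta A_\sigma>0$ on $\{\sigma<\infty\}$. On this event $s+\tau_\ve\circ\theta_s<\sigma$ for all rational $s<\sigma$ and $\ve>0$, so $Z_{\sigma-}=Y_{\sigma-}$. By quasi left-continuity, $Y_{\sigma-}=Y_\sigma\le Z_\sigma$. Thus $\Delta M_\sigma\ge\Delta A_\sigma>0$, which is impossible for a local martingale at a predictable time.

Finally, if $Z_t>Y_t$, then by right-continuity $A$ is constant on some interval $[t,t+\delta)$. The set of such $t$ is not charged by $dA$.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $0\le k\in L^1(\mu)$. If $w(x)<\infty$ and $\ee^x\{\int_0^Tk(X_s)ds\}<\infty$ for all $T$, then
\begin{equation}\label{eqn:perturb}
W[f+k,g](x)=w(x)+\sup_{\tau\in\te}\ee^x\Big\{\int_0^\tau k(X_s)ds-A_\tau\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
We have $g\le w\le W[f+k,g]$. Together with the supermartingale property for the running reward $f+k$, this gives
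\[
W[f+k,g](x)=\sup_{\tau\in\te}\ee^x\Big\{Z_\tau+\int_0^\tau k(X_s)ds\Big\}.
\]
Since $\ee^x\{M_\tau\}\le0$, we get ``$\le$'' in \eqref{eqn:perturb}. For the converse, replace $\tau$ by $\tau\wedge\sigma_j$, where $(\sigma_j)$ localises $M$. Then let $j\to\infty$, using dominated convergence for $A$ and for the integral of $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conservation}]
Only \eqref{eqn:conservation} remains. Put $\kappa=-\mu(f)-\Lambda(g)$. It lies in $[0,\infty]$ by Theorem \ref{thm:threshold}. Let $0\le k\in L^1(\mu)$. By the same theorem, $W[f+k,g]$ is finite a.e.\ if $\mu(k)<\kappa$ and infinite a.e.\ if $\mu(k)>\kappa$. By Lemmas \ref{lem:perturb} and \ref{lem:hopf}, it is finite a.e.\ if $\mu(k)<m(A)$ and infinite a.e.\ if $\mu(k)>m(A)$. As $\mu(k)$ can be any non-negative number, $m(A)=\kappa$.
\end{proof}

\begin{cor}\label{cor:critical}
Assume (A1)-(A3) and $\mu(f)+\Lambda(g)=0$. Then $w<\infty$ a.e.\ if and only if the Poisson equation has a solution above $g$, i.e., there is $u\ge g$ such that $u(X_t)+\int_0^tf(X_s)ds$ is a right-continuous $\prob^x$-local martingale for a.e.\ $x$. In that case $w$ is, up to null sets, the smallest such solution.
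\end{cor}
\begin{proof}
If $w<\infty$ a.e., then $m(A)=0$ by \eqref{eqn:conservation}, so $u=w$ is a solution. For any solution $u$, the local martingale dominates $Y$ and is therefore a supermartingale. Hence $w\le u$ a.e.
\end{proof}

\section{Optimal stopping times with unbounded terminal reward}\label{sec:optimal}
We show that $\tau^*$ is finite whenever \eqref{eqn:sub} holds, and that its optimality is governed by $\Lambda$.

\begin{theorem}\label{thm:optimal}
Assume (A1)-(A3).
\begin{enumerate}
\item[(i)] Let $\mu(f)+\Lambda(g)<0$ and $0\le k\in L^1(\mu)$. For a.e.\ $x$ we have $\prob^x\{\tau^*<\infty\}=1$ and $\ee^x\{\int_0^{\tau^*}k(X_s)ds\}<\infty$. In particular, $\ee^x\{\tau^*\}<\infty$ a.e.\ when $\mu$ is finite.
\item[(ii)] Let $\mu(f)<0$, $\Lambda(g^+)=0$ and $(g+c)^-\in L^1(\mu)$ for some constant $c \ge 0$. Then for a.e.\ $x$
\begin{equation}\label{eqn:attained}
w(x)=\ee^x\Big\{\int_0^{\tau^*}f(X_s)ds+g(X_{\tau^*})\Big\}.
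\end{equation}
If $g$ is bounded from below, $\tau^*$ also attains the supremum in \eqref{eqn:main}.
\end{enumerate}
\end{theorem}

The proof uses the following lemma.

\begin{lemma}\label{lem:tau_eps}
If $w(x)<\infty$, then $\tau_\ve\uparrow\tau^*$ as $\ve\downarrow0$, $\prob^x$-a.s.
\end{lemma}
\begin{proof}
Let $\tau_0=\lim\tau_\ve\le\tau^*$. On $\{\tau_0<\infty\}$ we have $Y_{\tau_\ve} \le Z_{\tau_\ve}\le Y_{\tau_\ve}+\ve$. Quasi left-continuity then gives $\lim Z_{\tau_\ve}=Y_{\tau_0}\le Z_{\tau_0}$. Fix $T$ and let $\mathcal G=\bigvee_\ve\ef_{\tau_\ve\wedge T}$. By optional sampling and martingale convergence,
\[
\ee^x\{Z_{\tau_0\wedge T}\,|\,\mathcal G\}\le\lim_{\ve\to0} Z_{\tau_\ve\wedge T}.
\]
The right-hand side and the event $\{\tau_0<T\}$ are $\mathcal G$-measurable. So $Z_{\tau_0}=Y_{\tau_0}$ on this event, and $\tau_0=\tau^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
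(i) Choose $\delta>0$ with $\mu(f+\delta k)+\Lambda(g)<0$. Since $A_{\tau^*}=0$, Lemma \ref{lem:perturb} gives
\begin{equation}\label{eqn:tau_bound}
\delta\,\ee^x\Big\{\int_0^{\tau^*}k(X_s)ds\Big\}\le W[f+\delta k,g](x)-w(x).
\end{equation}
The right-hand side is finite a.e.\ by Theorem \ref{thm:threshold}. Taking a discount rate for $k$ and recalling that $R_\infty=\infty$, we get $\tau^*<\infty$.

(ii) By monotonicity $\Lambda(g)\le0$, so (i) applies. Take $r$ with $\Lambda_r(g^+)=0$, and let $V_n$ be the discounted values for $g^+$. Stopping at a large deterministic time shows that $V_n\ge0$ a.e. As $\mu(rV_n)\to0$, we have $V_n\downarrow0$ a.e. By right-continuity, $V_n(X_t)\ge(g(X_t)-n)^+$ for all $t$. So for $\sigma\in\te$ with $\sigma\le\tau^*$, inequality \eqref{eqn:V_super} yields
\[
\ee^x\{(g(X_\sigma)-n)^+\}\le V_n(x)+\ee^x\Big\{\int_0^{\tau^*}(rV_n)(X_s)ds\Big\}.
\]
The right-hand side tends to $0$ for a.e.\ $x$, by (i) with $k=rV_0$ and dominated convergence. Using (i) also with $k=|f|$, we conclude that $\{Y_\sigma^+:\ \sigma\in\te,\ \sigma\le\tau^*\}$ is uniformly integrable.

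Choose $\sigma_j\in\te$ with $\ee^x\{Y_{\sigma_j}\}\to w(x)$. Since $Z_{\tau^*}=Y_{\tau^*}$, optional sampling gives $\ee^x\{Y_{\sigma_j}\}\le\ee^x\{Y_{\sigma_j\wedge\tau^*}\}$. We may therefore assume $\sigma_j\le\tau^*$. For every $\ve>0$,
\[
\ve\,\prob^x\{\sigma_j<\tau_\ve\}\le\ee^x\{Z_{\sigma_j}-Y_{\sigma_j}\}\le w(x)-\ee^x\{Y_{\sigma_j}\}\to0 .
\]
By Lemma \ref{lem:tau_eps} and quasi left-continuity, $\sup_{t\in[\tau_\ve,\tau^*]}|Y_t-Y_{\tau^*}|\to0$ a.s.\ as $\ve\to0$. Hence $Y_{\sigma_j}\to Y_{\tau^*}$ in probability. Uniform integrability shows that $Y_{\tau^*}^+$ is integrable and $w(x)\le\ee^x\{Y_{\tau^*}\}$.

For the opposite inequality, apply (i) with $k=(g+c)^-$. It shows that the function $T\mapsto\ee^x\{\ind{\tau^*>T}(g(X_T)+c)^-\}$ is integrable. Thus $\ee^x\{\ind{\tau^*>T}\,g^-(X_T)\}\to0$ along some sequence $T\to\infty$. Passing to the limit along it in $w(x)\ge\ee^x\{Y_{\tau^*\wedge T}\}$ proves \eqref{eqn:attained}. The last assertion follows from Fatou's lemma.
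\end{proof}

If $g$ is bounded from below, then $\Lambda(g)=\Lambda(g^+)\ge0$. For these rewards the condition $\Lambda(g^+)=0$ cannot be weakened.

\begin{theorem}\label{thm:no_optimal}
Assume (A1)-(A3). Let $g$ be bounded from below with $0<\Lambda(g)<\infty$. There is $f\in L^1(\mu)$ with $\mu(f)+\Lambda(g)<0$ such that, for $x$ in a set of positive measure, no finite stopping time $\tau$ with $\ee^x\{\int_0^\tau|f(X_s)|ds\}<\infty$ satisfies $\ee^x\{Y_\tau\}=w(x)$.
\end{theorem}

We shall remove the remote part of the stopping region by a small change of the running reward. The functional $A$ may be singular, a local time for instance, so we first dominate it by an integral functional. Let $D$ be an open set and $\eta=\inf\{t\ge0:\ X_t\notin D\}$. For an additive functional $H$ put
\[
p^H(x)=\ee^x\Big\{\int_0^\eta e^{-t}dH_t\Big\},
\]
and write $p^k$ when $dH_t=k(X_t)dt$. For continuous $H$ these functions are $1$-excessive for the process killed at $\eta$. Hence they are right-continuous along its paths \cite[Chapter II]{BG}.

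\begin{lemma}\label{lem:dominate}
Let $H$ be a continuous additive functional with $m(H)<\infty$. There is $k\ge0$ with $\mu(k)\le4m(H)$ such that $p^H\le p^k$ on a full set.
\end{lemma}
\begin{proof}
Put $k_j(x)=j\,\ee^x\{\int_0^\eta e^{-(j+1)t}dH_t\}$. Then $\mu(k_j)\le m(H)$, and by the Markov property
\[
p^{k_j}(x)=\ee^x\Big\{\int_0^\eta e^{-t}(1-e^{-jt})dH_t\Big\}\ \uparrow\ p^H(x).
\]
The function $p^H$ is bounded by the integrable $1$-excessive function $x\mapsto\ee^x\{\int_0^\infty e^{-t}dH_t\}$, so it is finite on a full set. The increasing sets $F_j=\{p^H\le2p^{k_j}\}$ cover this full set. Fix $j$ so large that $H'_t=\int_0^t\ind{F_j}(X_s)dH_s$ satisfies $m(H-H')\le m(H)/2$.

Let $\sigma$ be the entrance time of $F_j$. By continuity, $H'_\sigma=0$. By right-continuity, $p^{H'}(X_\sigma)\le p^H(X_\sigma)\le2p^{k_j}(X_\sigma)$ on $\{\sigma<\eta\}$. Therefore
\[
p^{H'}(x)=\ee^x\{\ind{\sigma<\eta}\,e^{-\sigma}p^{H'}(X_\sigma)\}\le2p^{k_j}(x).
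\]
Repeat the construction with $H-H'$ in place of $H$, and so on. Let $k$ be the sum of the functions $2k_j$ obtained in the successive steps. Then $\mu(k)\le4m(H)$ and $p^H\le p^k+p^{H^\infty}$, where the remainder $H^\infty$ has mean rate zero. The $1$-potential of $H^\infty$ is $1$-excessive and vanishes a.e., so it vanishes on a full set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:no_optimal}]
Take $f_0$ with $\mu(f_0)+\Lambda(g)<0$, and let $w_0$ and $A$ be its value function and compensator. By Theorem \ref{thm:conservation}, $A$ is continuous and $m(A)<\infty$. Put $D=\{g>n\}$ and $H_t=\int_0^t\ind{D}(X_s)dA_s$. Then $m(H)\to0$ as $n\to\infty$. With $k$ from Lemma \ref{lem:dominate}, we can therefore fix $n$ and a discount rate $r$ such that
\[
f=f_0+k+r
\]
satisfies $\mu(f)+\Lambda(g)<0$. Let $w=W[f,g]$.

For $x\in D$ we have $\eta>0$, and $H=A$ on $[0,\eta]$. So for all $x\in D$ in a suitable full set,
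\[
\int_0^\infty e^{-T}\,\ee^x\Big\{\int_0^{\eta\wedge T}(k+r)(X_s)ds-A_{\eta\wedge T}\Big\}dT=p^k(x)+p^r(x)-p^H(x)>0 .
\]
Lemma \ref{lem:perturb} gives $w(x)>w_0(x)\ge g(x)$. Hence $\{w=g\}\subset\{g\le n\}$ on this full set.

Suppose that for a.e.\ $x$ there is a stopping time $\tau$ as in the statement. Fatou's lemma gives $\ee^x\{Z_\tau\}\le w(x)=\ee^x\{Y_\tau\}$. Thus $w(X_\tau)=g(X_\tau)$, and so $g(X_\tau)\le n$. By Fatou's lemma again, $\ee^x\{Y_\tau\}\le W[f,g\wedge n](x)$. It follows that $W[f,g]=W[f,g\wedge n]$ a.e. The two problems then have the same compensator, and \eqref{eqn:conservation} gives $\Lambda(g)=\Lambda(g\wedge n)=0$. This is a contradiction.
\end{proof}

Assumption (A2) says nothing about starting points in a null set. To reach every point we use a Harnack inequality and the finite horizon assumption of \cite{PS2016}:
\begin{description}
\item[(H)] For every compact set $\Gamma$ there is $C$ such that $P_1(x,\cdot)\le CP_2(y,\cdot)$ for all $x,y\in\Gamma$.
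\item[(B)] For every $T$ and compact $\Gamma$, the variable $\zeta_T=\sup_{t\le T}|g(X_t)|$ satisfies
\[
\lim_{n\to\infty}\sup_{y\in\Gamma}\ee^y\{\zeta_T\ind{\zeta_T>n}\}=0.
\]
\end{description}
For non-degenerate diffusions in $\er^d$ with smooth coefficients, (H) is the parabolic Harnack inequality.

\begin{prop}\label{prop:cont}
In addition to (A1)-(A3), let $E$ be locally compact, $P_t\,\mathcal C_0\subset\mathcal C_0$, and $f$ bounded and continuous. Assume (H) and (B). Then either $w\equiv\infty$, or $w$ is finite and continuous on $E$. If moreover $g$ is bounded from below, $\Lambda(g)=0$ and $\mu(f)<0$, then \eqref{eqn:attained} holds for every $x$.
\end{prop}
\begin{proof}
Under these assumptions the functions $w_T$ are continuous \cite[Section 3]{PS2016}. Let $w(y)<\infty$, so that $P_2(w-g)(y)<\infty$. For $x$ in a compact set containing $y$, dynamic programming and (H) give
\[
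0\le w(x)-w_{T+1}(x)\le P_1(w-w_T)(x)\le CP_2(w-w_T)(y).
\]
The last term tends to $0$ by dominated convergence. This proves the first assertion.

For the second, note that $|Z_t|\le\ee^x\{\sup_{s\le1}|Y_s|+|Z_1|\,|\,\ef_t\}$ for $t\le1$. So $M$ is a martingale on $[0,1]$, and $w(x)=\ee^x\{Z_{\tau^*\wedge1}\}$ by Lemma \ref{lem:flat}. By \eqref{eqn:tau_bound} with $k=|f|$ and the first assertion, $\int_0^{\tau^*}|f(X_s)|ds$ is $\prob^x$-integrable for every $x$. By (H), the law of $X_1$ is absolutely continuous with respect to $\mu$. We may therefore apply \eqref{eqn:attained} at the point $X_1$ and use the Markov property.
\end{proof}

\section{Optimal stopping on long finite intervals}\label{sec:finite}
Under an integrability condition, the problem on $[0,1]$ already determines the threshold. Put
\[
v_n(x)=\sup_{\tau\le1}\ee^x\{(g(X_\tau)-n)^+\}.
\]

\begin{theorem}\label{thm:growth}
Assume (A1)-(A3). Let $\mu$ be a probability measure with $\mu(g^-)<\infty$ and $\mu(v_0)<\infty$. Then
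\[
\Lambda(g)=\lim_{n\to\infty}\mu(v_n),
\]
and for every $f\in L^1(\mu)$
\[
\lim_{T\to\infty}\frac{w_T(x)}{T}=\big(\mu(f)+\Lambda(g)\big)^+\qquad\text{a.e.}
\]
\end{theorem}
\begin{proof}
Let $b=\lim_nv_n$, so that $\mu(v_n)\to\mu(b)$. A constant rate $r\equiv\ve$ is admissible, and for it $V_n\le\sum_{j\ge0}e^{-\ve j}P_jv_n$. Hence $\Lambda(g)\le\ve(1-e^{-\ve})^{-1}\mu(b)$. Letting $\ve\to0$ gives
\begin{equation}\label{eqn:L_le_b}
\Lambda(g)\le\mu(b).
\end{equation}

Next we show that the amount $b(x)$ can be collected on $[0,1]$ without giving up later rewards. Choose $\sigma_n\le1$ with $\ee^x\{(g(X_{\sigma_n})-n)^+\}\ge b(x)-1/n$, and let $G_n=\{g(X_{\sigma_n})>n\}$. The paths of $g(X_t)$ are bounded on $[0,1]$, so $\prob^x(G_n)\to0$. Take a stopping time $\tau$ with values in $[1,T+1]$. Stopping at $\sigma_n$ on $G_n$ and at $\tau$ otherwise gives
\[
w_{T+1}(x)\ge b(x)-\frac1n-\ee^x\Big\{\ind{G_n}\int_0^1|f(X_s)|ds\Big\}+\ee^x\{\ind{G_n^c}Y_\tau\}.
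\]
Let $n\to\infty$ and take the supremum over $\tau$. With $f_1=\int_0^1P_sf\,ds$ we obtain $w_{T+1}\ge b+f_1+P_1w_T$ a.e. By iteration,
\[
w_N\ge\sum_{j<N}P_j(b+f_1)-P_Ng^-\qquad\text{a.e.}
\]
By Hopf's ergodic theorem \cite{Hopf}, the averages $N^{-1}\sum_{j<N}P_j\phi$ converge a.e.\ and in $L^1(\mu)$ for every integrable $\phi$. In particular, $P_Ng^-/N\to0$ a.e. For $\phi=f_1$ the limit is $\mu(f)$, by ergodicity. For $\phi=b$ it is a function $\beta\ge0$ with $\mu(\beta)=\mu(b)$.

On the other hand, $w_T\le W[f-c,g]+cT$ for $c\ge0$, and $W[f-c,g]$ is finite a.e.\ if $c>\mu(f)+\Lambda(g)$. Hence
\[
\mu(f)+\beta\le\liminf_{T\to\infty}\frac{w_T}{T}\le\limsup_{T\to\infty}\frac{w_T}{T}\le\big(\mu(f)+\Lambda(g)\big)^+\qquad\text{a.e.}
\]
The choice $f\equiv1$ gives $\beta\le\Lambda(g)$ a.e. Together with \eqref{eqn:L_le_b} this forces $\beta=\Lambda(g)=\mu(b)$ a.e. Finally, the lower limit is non-negative because $w_T\ge g$.
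\end{proof}

For $f=0$ and $g\ge0$, the existence of the limit can also be deduced from the superadditive ergodic theorem of \cite{AS}. The point here is that the limit is the threshold of the infinite horizon problem.

\begin{cor}\label{cor:simple}
Assume (A1)-(A3). Let $\mu$ be a probability measure, $\mu(f)<0$, $\mu(g^-)<\infty$ and
\[
\ee^\mu\Big\{\sup_{t\le1}g^+(X_t)\Big\}<\infty.
\]
Then for a.e.\ $x$ the value is finite, $\ee^x\{\tau^*\}<\infty$ and \eqref{eqn:attained} holds.
\end{cor}
\begin{proof}
By dominated convergence, $\mu(v_n)\to0$. Hence $\Lambda(g)=\Lambda(g^+)=0$, and Theorem \ref{thm:optimal} applies.
\end{proof}

Thus, for almost every starting point, the supremum over $[0,\infty)$ in \cite{PS2016} can be replaced by the supremum over $[0,1]$ under the stationary law, and no rate of convergence is needed.

\section{The threshold for diffusions}\label{sec:diffusion}
Let $dX_t=b(X_t)dt+\sigma\,dB_t$ in $\er^d$, with a smooth drift $b$ and a constant matrix $\sigma$. Suppose that the process does not explode and has an ergodic invariant probability measure with a smooth density $\rho>0$. Put $a=\sigma\sigma^\top/2$ and
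\[
L=\sum_{i,j}a_{ij}\partial_i\partial_j+b\cdot\nabla,\qquad v=b-2a\nabla\log\rho .
\]
The field $-v$ is the drift of the time-reversed process. The stationary Fokker-Planck equation and the product rule give, for smooth $q$,
\begin{equation}\label{eqn:conj}
\rho\,L(q/\rho)=\sum_{i,j}a_{ij}\partial_i\partial_jq+\operatorname{div}(vq).
\end{equation}
We assume that $v$ leads to infinity and dominates the diffusion there, in the following sense.
\begin{description}
\item[(D1)] There is a bounded open set $O$ with a smooth boundary $\Sigma$ on which $v$ points strictly outwards. There is a homeomorphism $\Theta:[0,\infty)\times\Sigma\to\er^d\setminus O$ such that $s\mapsto\Theta(s,\xi)$ traces the integral curve of $v$ starting from $\xi=\Theta(0,\xi)$.
\item[(D2)] For every smooth $\phi$ on $\Sigma$, the solution $q_\phi$ of $\operatorname{div}(vq)=0$ on $\er^d\setminus O$ with $q=\phi$ on $\Sigma$ satisfies
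\[
\int_{\er^d\setminus O}\Big(|\nabla^2q_\phi(x)|+\frac{|q_\phi(x)|}{1+|x|^2}\Big)dx<\infty .
\]
\end{description}
Note that $q_1>0$, and that $q_\phi=\phi(\xi)q_1$ along the curve starting from $\xi$. Let $\nu$ be the surface measure on $\Sigma$ multiplied by the outward normal component of $v$. Define
\[
F_s(\xi)=\frac{g\rho}{q_1}\big(\Theta(s,\xi)\big).
\]

\begin{theorem}\label{thm:diffusion}
Assume (D1)-(D2). Let $g\ge0$ be continuous, and let the family $(F_s)_{s\ge0}$ be equicontinuous on $\Sigma$. Then
\[
\Lambda(g)=\int_\Sigma\limsup_{s\to\infty}F_s(\xi)\,\nu(d\xi).
\]
\end{theorem}
\begin{proof}
Write $\bar F=\limsup_sF_s$. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ near $\bar O$ and to $1$ outside a bounded set. For a smooth $\phi\ge0$ put $u=\chi q_\phi/\rho$. We claim that
\begin{equation}\label{eqn:flux}
Lu\in L^1(\mu)\qquad\text{and}\qquad\mu(Lu)=\nu(\phi).
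\end{equation}
Apply \eqref{eqn:conj} to $q=\chi q_\phi$. The second-order term is integrable by (D2). To see that its integral is zero, multiply it by a cut-off function $\psi(x/N)$ and integrate by parts twice. The result is at most a constant times $N^{-2}\int_{N\le|x|\le2N}q_\phi\,dx$ in absolute value, which tends to $0$ by (D2). The first-order term equals $-\operatorname{div}(v(1-\chi)q_\phi)$ outside $O$ and has compact support. By the divergence theorem its integral is $\nu(\phi)$. This proves \eqref{eqn:flux}.

\emph{Upper bound.} We may assume $\nu(\bar F)<\infty$. By equicontinuity, $\bar F$ is then finite and continuous. Take a smooth $\phi>\bar F$. By equicontinuity and compactness, $F_s\le\phi$ for all large $s$. Hence $g\le u+C$ for some constant $C$. It\^o's formula and Fatou's lemma give $W[-Lu,g]\le u+C$ a.e. So $\Lambda(g)\le\nu(\phi)$ by Theorem \ref{thm:threshold} and \eqref{eqn:flux}. Letting $\phi$ approach $\bar F$ gives $\Lambda(g)\le\nu(\bar F)$.

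\emph{Lower bound.} Consider finitely many disjoint compact sets $\Sigma_i\subset\Sigma$ and numbers $c_i\ge0$ such that, for each $i$, we have $F_s\ge c_i$ on $\Sigma_i$ for some arbitrarily large values of $s$. Let $\phi$ be smooth with $0\le\phi\le\sum_ic_i\ind{\Sigma_i}$. Taking small sets $\Sigma_i$ whose interiors cover most of $\Sigma$, and using equicontinuity, we see that the supremum of $\nu(\phi)$ over these choices is $\nu(\bar F)$. It is therefore enough to prove $\Lambda(g)\ge\nu(\phi)$.

For an integer $N$ choose $s_i>N$ with $F_{s_i}\ge c_i$ on $\Sigma_i$. Choose a continuous function $S:\Sigma\to(N,\infty)$ equal to $s_i$ on $\Sigma_i$. The set
\[
D_N=O\cup\{\Theta(s,\xi):\ s<S(\xi)\}
\]
is open and bounded. On its boundary $g\ge u$. Indeed, at a point $\Theta(S(\xi),\xi)$ this follows from the choice of $s_i$ if $\xi\in\Sigma_i$, and $u$ vanishes there otherwise.

Let $\eta_N$ be the exit time from $D_N$. Lemma \ref{lem:hopf}, with $H_t=t$ and $J_t$ a large multiple of the time spent outside $D_N$, shows that $\ee^x\{\eta_N\}<\infty$ a.e. For a.e.\ $x\in D_N$ and every $\ve>0$, Dynkin's formula gives
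\[
W[\ve-Lu,g](x)\ge\ee^x\Big\{\int_0^{\eta_N}(\ve-Lu)(X_s)ds+u(X_{\eta_N})\Big\}=u(x)+\ve\,\ee^x\{\eta_N\}.
\]
Every compact set lies in $D_N$ for large $N$, so the right-hand side tends to infinity. By Theorem \ref{thm:threshold}, $\ve-\nu(\phi)+\Lambda(g)\ge0$. Let $\ve\to0$.
\end{proof}

\begin{remark}
Assumptions (D1)-(D2) hold in the following two cases.

(a) Let $b(x)=Qx$ with a stable matrix $Q$, and let the invariant covariance $G$ be non-singular. The noise may be degenerate. Then $v(x)=\hat Qx$ with $\hat Q=-GQ^\top G^{-1}$, whose eigenvalues have positive real parts. Take a Lyapunov ellipsoid for $O$ and $\Theta(s,\xi)=e^{s\hat Q}\xi$. We have $q_\phi(e^{s\hat Q}y)=e^{-s\operatorname{tr}\hat Q}q_\phi(y)$. So the part of the integral in (D2) over $j\le s\le j+1$ is of order $\|e^{-j\hat Q}\|^2$, which is summable.

(b) Let $a$ be the identity and $b=\nabla\log\rho$, where $\rho(x)$ is proportional to $e^{-|x|^p/p}$ for $|x|\ge1$, with $p>0$. Take the unit ball for $O$. Then $v(x)=|x|^{p-2}x$ and $q_\phi(x)=\phi(x/|x|)\,|x|^{2-d-p}$. The integrand in (D2) is of order $|x|^{-d-p}$. Under the equicontinuity assumption,
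\[
\Lambda(g)=\int_{S^{d-1}}\limsup_{s\to\infty}\ s^{d+p-2}(g\rho)(s\xi)\,d\xi .
\]
The case $p=2$ is \eqref{eqn:OU}.
\end{remark}

\begin{remark}
Let $dX_t=-X_t\,dt+\sqrt2\,dB_t$ in $\er^2$ and $g(x)=e^{|x|^2/2}/(1+|x|^2)$. Then $\Lambda(g)=1$ by \eqref{eqn:OU}. On $[0,T]$ the coordinates of $X_t$ have variance at most $1-e^{-2T}<1$, so Gaussian concentration gives (B). Let $f$ be bounded and continuous. By Theorem \ref{thm:threshold} and Proposition \ref{prop:cont}, the value is finite and continuous if $\mu(f)<-1$. It is infinite everywhere if $-1<\mu(f)<0$, although all finite horizon problems satisfy the assumptions of \cite{PS2016}.
\end{remark}

\end{document}
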